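# The Value of Look-Ahead in Provisioning Heterogeneous Fixed-Power Servers: A Tight Doubly Logarithmic Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data center can save energy by switching servers off, but every restart causes wear. For identical servers, Lu and Chen showed that the value of workload forecasts is governed by one *critical window*, the ratio of restart cost to power. We determine this value, up to constant factors, for fleets whose servers differ arbitrarily in capacity, power and restart cost. Time is slotted, a running server draws fixed power, forecasts are exact, and the service cost is any non-increasing function of the total running capacity.

Let $K$ be the number of binary scales occupied by the critical windows that exceed the look-ahead. In the worst case over fleets with any given set of windows, the optimal competitive ratio is $\Theta(K+1)$ for deterministic algorithms and $\Theta(\log(K+2))$ for randomized algorithms against an oblivious adversary.

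When the look-ahead is a small fraction $\alpha$ of the largest window, the worst-case ratios are therefore $\Theta(\log(1/\alpha))$ and $\Theta(\log\log(1/\alpha))$, however many server types are allowed. Earlier bounds were linear in $1/\alpha$ or grew with the fleet. Without forecasts, the randomized ratio for $d\ge2$ types is $\Theta(\log d)$, improving on a bound linear in $d$. For $\alpha\ge1$ both ratios are $1+\Theta(1/\alpha)$. Our algorithms switch whole servers, and we do not restrict their running time.

## I. Introduction

An idle server draws a large share of its peak power, and data center workloads spend much of their time far below the peak. Dynamic provisioning saves energy by adjusting the set of running servers. Since restarts are costly, the right adjustment depends on workload that has not arrived yet.

Lu and Chen [1], following Lin *et al.* [2], asked how much it helps to know some of that workload. They considered identical servers with power $P$ and restart cost $\beta$, and identified the critical window $\Delta=\beta/P$. With look-ahead $\alpha\Delta$, where $0\le\alpha\le1$, they obtained the deterministic ratio $2-\alpha$ and the randomized ratio $e/(e-1+\alpha)$. Thus a forecast of length $\Delta$ is as good as complete knowledge.

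Their argument splits the system into independent ski-rental problems, and it needs interchangeable servers. In a mixed fleet each server has its own critical window. Even a single slot poses a knapsack problem, as in the NapSAC system [3], whose model [1] names as a direction for further work.

Two lines of research address such fleets. The first uses no forecasts. For $d$ types of unit-capacity, fixed-power servers, none dominated by another, Albers and Quedenfeld [4] proved a tight deterministic ratio of $2d$ and a randomized upper bound of $ed/(e-1)$. They extended the deterministic upper bound to unequal capacities and, with ratio $2d+1+\epsilon$, to time-varying convex operating costs [5].

The second line uses forecasts and allows fractional servers. Averaging Fixed Horizon Control [6] has ratio $1+O(1/\alpha)$, where $\alpha$ now refers to the largest window. Regularization [7], [8] keeps the ratio bounded as $\alpha\to0$, at a price logarithmic in the size of the system.

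These results leave two questions open.

- Which property of a fleet makes online provisioning hard?
- How fast does the best achievable ratio improve as the look-ahead grows?

We answer both for the fixed-power cost model and divisible workload of [1], with arbitrary capacities, powers and restart costs.

- **The governing parameter.** Let $K$ count the binary scales of the critical windows that exceed the look-ahead. At a constant loss, provisioning reduces to a covering problem with $K+1$ groups of choices at a time (Theorem 2).
- **Optimal algorithms.** We give a randomized $O(\log(K+2))$-competitive algorithm, which is our main technical result, and a deterministic $O(K+1)$-competitive one (Theorem 6). For *every* set of windows, both orders are optimal in the worst case over fleets (Theorem 7). In particular, the randomized ratio for $d$ types drops from $O(d)$ to $\Theta(\log d)$.
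- **The whole look-ahead curve.** Over all fleets and for every $\alpha>0$, the optimal ratios are
$$1+\Theta\big(\ln(1+1/\alpha)\big)\quad\text{and}\quad 1+\Theta\big(\ln(1+\ln(1+1/\alpha))\big)$$
for deterministic and randomized algorithms, respectively (Theorem 9). For some two-server fleets, no finite look-ahead attains the offline optimum.

Section II states the model and Section III gives the reduction. Section IV presents the algorithms and lower bounds, and Section V concludes. Proofs are in the Appendix.

## II. Problem Formulation

### A. Settings and Models

A *fleet* is a finite set $J$ of servers. Server $j$ has capacity $u_j\ge0$. It costs $P_j>0$ in each slot in which it runs, and $\beta_j>0$ each time it is switched on. Its *critical window* is
$$\Delta_j=\beta_j/P_j .$$
Servers with the same three parameters have the same *type*. For $S\subseteq J$, we write $u(S)$, $P(S)$ and $\beta(S)$ for the sums over $S$.

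The workload in slot $t$ is described by a non-increasing *service cost* $g_t:[0,\infty)\to[0,\infty]$, with $g_t(u(J))<\infty$. Running total capacity $y$ incurs cost $g_t(y)$. A *hard demand* $a(t)$ is the case in which $g_t(y)=0$ for $y\ge a(t)$ and $g_t(y)=\infty$ otherwise. Finite values can express delay or lost revenue. Convexity is not required.

### B. Problem Formulation

A schedule is a sequence $X_1,\dots,X_T\subseteq J$, with $X_0=\emptyset$. The goal is to minimize
$$\sum_{t=1}^{T}\Big[P(X_t)+\beta(X_t\setminus X_{t-1})+g_t\big(u(X_t)\big)\Big].\tag{1}$$
We call the three terms energy, wear and service cost, and denote the minimum by $\mathrm{OPT}$.

An algorithm with *look-ahead* $w\ge1$ chooses $X_t$ knowing the fleet and $g_1,\dots,g_{t+w-1}$. Thus $w=1$ means no forecast. We put $g_t\equiv0$ outside $1,\dots,T$. Extending the horizon by such slots does not change $\mathrm{OPT}$.

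An algorithm is *$\rho$-competitive* if, on every input fixed in advance, its expected cost is at most $\rho\cdot\mathrm{OPT}$ plus a constant depending only on the fleet and $w$.

**Remarks.** (i) Identical unit-capacity servers with hard demands give the discrete-time fluid model of [1]. (ii) Our upper bounds have no additive constant. Our lower bounds allow one and use only hard demands. (iii) The algorithms solve offline knapsack-type subproblems exactly, and we make no claim of polynomial running time.

## III. Critical Scales and the Structure of the Problem

### A. Critical Scales and Blocks

The *level* of server $j$ is
$$k(j)=\max\{0,\lceil\log_2(\Delta_j/w)\rceil\}.$$
Servers of level $0$ are *short*: their windows fit in the look-ahead. The others are *long*.

Let $K$ be the number of distinct positive levels. It depends only on $w$ and the set of windows. If there are $d$ types and all windows are at most $\Delta$, where $\Delta\ge w$, then
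$$K\le\min\{d,\lceil\log_2(\Delta/w)\rceil\}.\tag{2}$$

For each $k\ge0$, divide time into consecutive *level-$k$ blocks* of $2^kw$ slots, starting at slot $1$. Level-$0$ blocks are called *basic*.

**Lemma 1.** *Fix a schedule in which server $j$ has energy cost $E_j$ and wear cost $W_j$. Cut its running periods at the boundaries of level-$k(j)$ blocks, obtaining $n_j$ pieces.*

*(a) We have $\beta_jn_j\le E_j+2W_j$.*

*(b) If $j$ is long, switching it on and running it to the end of the current level-$k(j)$ block costs at most $3\beta_j$.*

*Proof:* See Appendix A.

### B. Reduction to a Covering Problem

We reduce (1) to the following online problem.

**Problem COV($m$).** There are finitely many steps and finitely many *groups*. Each group is active during an interval of steps, and at most $m$ groups are active at once.

A group contains finitely many *items*, which are revealed by its first step and are active whenever the group is. Item $e$ has size $s_e>0$ and price $c_e$. Prices are integer powers of two and are distinct within each group.

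At step $b$ a demand $A_b$ arrives, no larger than the total size of the active items. The algorithm may buy active items, each at most once. It must ensure that the active items bought so far have total size at least $A_b$. Let $\mathrm{OPT}_{\rm cov}$ be the minimum total price.

---
**Covering Instance Construction**

The steps are the basic blocks. Let $\mathcal Y$ be the finite set of capacities of sets of long servers, and let $Y=\max\mathcal Y$.

1. For each positive level $k$ in the fleet, make a group for every level-$k$ block $v$, active during $v$. For $i\in\mathbb Z$, let $U_v(i)$ be the largest capacity of a set $S$ of level-$k$ servers with $\beta(S)\le2^i$. Fix a maximizer and call it *bundle $(v,i)$*.

2. For a basic block $b$, let $G_b(y)$ be the minimum cost of scheduling the short servers on $b$ when extra capacity $y$ is available free. The short servers start switched off, and service costs are included. Put $\hat G_b(y)=G_b(y)-G_b(Y)$. Make a *private* group $b$, active only at step $b$, and set
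$$A_b=\min\{y\in\mathcal Y:\hat G_b(y)=0\},$$
$$U_b(i)=A_b-\min\{y\in\mathcal Y:\hat G_b(y)\le2^i\}.$$

3. In each group $v$ of either kind, create an item of price $2^i$ and size $U_v(i)-U_v(i-1)$ whenever this difference is positive.

---

The function $G_b$ is non-increasing, is finite at $Y$, and is known in the first slot of $b$. Each $U_v$ is non-decreasing, takes finitely many values, and vanishes for small $i$. Hence the items of $v$ priced at most $2^i$ have total size $U_v(i)$ and total price below $2^{i+1}$. Also $A_b\le Y$, so the construction gives an instance of COV($K+1$).

**Theorem 2.** *Suppose an online algorithm for COV($K+1$) has expected cost at most $\rho\cdot\mathrm{OPT}_{\rm cov}$, where $\rho\ge1$. Then there is an algorithm for (1) with look-ahead $w$ and expected cost at most $24\rho\cdot\mathrm{OPT}$. It is deterministic if the covering algorithm is.*

*Proof:* See Appendix B.

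The provisioning algorithm performs step $b$ in the first slot of block $b$. Buying the item of price $2^i$ in a non-private group $v$ switches on bundle $(v,i)$ until $v$ ends. The short servers then follow an optimal schedule for block $b$, given the running long servers.

### C. Intuitions and Observations

The reduction describes a level by the money spent on it, instead of by the number of running servers of each type. All servers of a level are kept until the same block boundary. For a given budget, only their total capacity matters, so the number of types disappears.

The forecast has a different role. It merges all short servers and all service costs into a single group. Up to constants, a longer forecast improves our bounds by moving whole levels into that group.

## IV. Online Provisioning with or without Future Information

### A. A Deterministic Algorithm

---
**Algorithm DET**

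Every group has a budget, initially zero. While the current demand is uncovered:

- raise the budgets of all active groups at unit rate;
- buy an item when its group's budget reaches its price.

---

**Proposition 3.** *On COV($m$), DET pays at most $2m\cdot\mathrm{OPT}_{\rm cov}$.*

*Proof:* See Appendix C.

### B. A Randomized Algorithm

Two obstacles stand in the way of an $O(\log m)$ ratio. A step may involve arbitrarily many items, so the usual multiplicative updates lose too much. An item may also be active for arbitrarily many steps, so independent rounding loses a further logarithm. The two modules below remove these losses.

The first module maintains $x_e\in[0,1]$, initially zero. An item is *saturated* if $x_e=1$, and *open* if it is active and unsaturated. At step $b$, let $D$ be $A_b$ minus the total size of the active saturated items. When $D>0$, put $q_e=\min\{1,s_e/D\}$. Let $\Gamma=2056$.

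---
**Algorithm RAND: fractional module**

While $D>0$ and $\sum_{e\text{ open}}q_ex_e<\Gamma$:

- In each active group and for each integer $r\ge0$, *select* the cheapest open item with $q_e\in(2^{-r-1},2^{-r}]$, if there is one.
- Raise the selected variables continuously at rates
$$\frac{dx_e}{d\tau}=\frac{q_e\,(x_e+1/m)}{c_e}.$$
- When an item saturates, buy it and recompute $D$, the $q_e$ and the selection.

---

**Lemma 4.** *The loop terminates at every step, and the final values satisfy*
$$\sum_e c_ex_e\le4(\Gamma+2)\ln(m+1)\cdot\mathrm{OPT}_{\rm cov}.$$

*Proof:* See Appendix D.

After the loop, each open item with $x_e>0$ is represented by one live *token*. The token has the item's size and price. Its *mass* $\mu$ is the largest power of two not exceeding $x_e$, so $\mu\le1/2$. The token dies when its item ceases to be open. It also dies, and is replaced, when this power of two changes.

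The fractional module ignores all random choices. The tokens and their lifetimes are therefore determined by the input.

For $h\ge1$, set
$$\varepsilon_h=2^{-h/3}/8,\qquad\lambda_h=128\cdot2^{2h/3}.$$

---
**Algorithm RAND: rounding module**

*When a token of mass $2^{-h}$ appears:* put it in a set $\mathcal T_h$. Whenever a token enters $\mathcal T_i$ with $i\ge1$, flip a fresh fair coin, and on heads put it in $\mathcal T_{i-1}$ as well.

*At each step:*

- Accept every live token of $\mathcal T_0$.
- For $h\ge1$, a power of two $\gamma$, and $\pi>0$, form the *cell*
$$C=\{\text{live tokens of }\mathcal T_h\text{ with price}\ge\gamma\text{ and size}\ge\pi\}.$$
Call it *deficient* if
$$2|C\cap\mathcal T_{h-1}|<(1-\varepsilon_h)|C|-\lambda_h .$$
In each deficient cell, accept the tokens of price exactly $\gamma$.
- Buy the item of each accepted token, unless it is already bought.

---

Only finitely many cells need inspection, since $\gamma$ and $\pi$ can be restricted to the prices and sizes of live tokens.

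**Lemma 5.** *Let $F$ be the sum of mass times price over all tokens.*

*(a) The accepted tokens have expected total price at most $2F$.*

*(b) Fix a step and $\pi>0$. Let $Q$ be the set of live tokens of size at least $\pi$, with total mass $\mu(Q)$. For every outcome of the coins, at least $\mu(Q)/4-256$ tokens of $Q$ have been accepted by the end of the step.*

*Proof:* See Appendix E.

### C. Optimal Competitive Ratios

**Theorem 6.** *For every fleet and every look-ahead $w$, the reduction of Theorem 2 gives the following ratios for problem (1):*

- *at most $48(K+1)$ with DET;*
- *at most $10^6\ln(K+2)$ with RAND.*

*Both algorithms always meet hard demands.*

*Proof:* See Appendix F.

**Theorem 7.** *Fix $w$ and any finite set $\mathcal D$ of windows occupying $K\ge1$ positive levels. Each bound below holds for some fleet of at most $K$ unit-capacity servers with windows in $\mathcal D$, under hard demands in $\{0,1\}$.*

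- *Every deterministic algorithm has ratio at least $K/48$.*
- *Every randomized algorithm has ratio at least $\lfloor\log_4K\rfloor/96$.*

*Proof:* See Appendix G.

**Remarks.** (i) If all windows lie within a constant factor of one another, DET has a constant ratio without forecasts, however much the servers differ otherwise. (ii) Theorem 7 concerns the worst fleet with the given windows. A particular fleet may be easier. (iii) The constants are not optimized. The stated bound for RAND is smaller than that for DET only when $K$ is very large.

### D. Look-Ahead beyond the Critical Windows

Suppose that all windows are at most $\Delta$, and put $\alpha=w/\Delta$. For large $\alpha$ the constant loss in Theorem 2 is too coarse. We instead join overlapping offline solutions at slots where joining is cheap.

---
**Algorithm SPLICE**

If $w=1$, choose $X_t$ to minimize $P(X_t)+g_t(u(X_t))$.

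Otherwise, put $\ell=\lfloor w/2\rfloor$ and $I_n=\{(n-1)\ell+1,\dots,n\ell\}$ for $n\in\mathbb Z$.

- Let $X^n$ be an optimal schedule on $I_n\cup I_{n+1}$ when no wear is charged in the first slot.
- Choose $p_n\in I_n$ minimizing $\phi_n(t)=\beta(X^{n-1}_t)+\beta(X^n_t)$.
- Follow $X^n$ in slots $p_n+1,\dots,p_{n+1}$, ignoring slots before $1$.

---

Everything needed during $I_n$ is visible in its first slot.

**Proposition 8.** *(a) SPLICE has ratio at most $1+36/\alpha$.*

*(b) For every $\Delta>0$ there is a two-server fleet with largest window $\Delta$ on which, for every $w$, every randomized algorithm has ratio at least $1+1/(6\alpha+3)$.*

*Proof:* See Appendix H.

Part (b) shows that the exact optimality at $\alpha=1$ proved in [1] does not extend to mixed fleets. Combining our bounds gives the optimal ratios for all parameter values.

**Theorem 9.** *Let $w\ge1$, $\Delta>0$ and $2\le d\le\infty$. Put*
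$$\alpha=w/\Delta,\qquad\Lambda=\min\{d,\ \ln(1+1/\alpha)\}.$$
*In the worst case over fleets with at most $d$ types and windows at most $\Delta$, the optimal competitive ratio for (1) is*
$$1+\Theta(\Lambda)\ \text{ (deterministic)},\qquad 1+\Theta\big(\ln(1+\Lambda)\big)\ \text{ (randomized)}.$$
*The implied constants are absolute.*

*Proof:* See Appendix I.

### E. Adapting the Algorithms to Other Models

*Load-dependent power.* Suppose demands are hard and a running server draws between $P_j$ and $\kappa P_j$, depending on its load. The true cost of a schedule lies between (1) and $\kappa$ times (1). Our upper bounds therefore hold with an extra factor $\kappa$. The idle-power figure quoted in [1] corresponds to $\kappa<5/3$.

*Several resources.* Suppose servers supply $r$ resources, each with its own capacities and service costs. Run one copy of the algorithm per resource and take the union of the schedules. Each single-resource optimum is at most the joint optimum, so the bounds grow by at most a factor $r$.

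*Long-lived jobs.* With unit jobs, integer capacities and hard demands, a job must migrate only when its server is switched off. If evacuating server $j$ costs at most $\kappa\beta_j$, the bounds grow by at most a factor $1+\kappa$. Unlike the algorithms of [1], ours do use migration.

### F. Comparison with Permit and Covering Algorithms

The orders $K$ and $\log K$ first appeared in Meyerson's parking permit problem [9], whose constants were sharpened by Coester and Turoczy [10]. Variants with larger demands are studied in [11], [12]. Our problem combines limited supplies with unequal capacities and general service costs. The lower bounds of Theorem 7 adapt Meyerson's adversaries, with the branching kept small enough to fit the given windows. The resemblance to permits is noted in [4], and running a server for about one critical window is used in [5].

DET is an instance of the greedy covering rule of Koufogiannakis and Young [13]. The fractional module follows the primal-dual method [14] with knapsack-cover inequalities [15]. Gupta and Nagarajan [16] used these tools for general covering integer programs, obtaining a product of logarithms of the row and column sparsities. Neither sparsity is bounded in terms of $m$ in our problem.

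The rounding module is a form of quasi-uniform sampling, introduced by Varadarajan [17] and refined by Chan *et al.* [18]. Bansal and Pruhs applied it offline to capacitated covering and multi-cover [19], [20]. Bhore, Gupta and Kumar [21] made it online for hitting set. Lemma 5 provides the online guarantee needed here, for all size thresholds and multiplicities at once, with tokens that expire.

## V. Concluding Remarks

For fixed-power servers with pooled capacity, the worst-case difficulty of provisioning is set by the number of critical scales that the forecast does not reach. The number of servers and the spread of their other parameters play no further role. With randomization, the ratio deteriorates only doubly logarithmically as the forecast shrinks.

We have not determined the leading constants or evaluated the algorithms on traces. Our results also do not cover arbitrary type-specific, time-varying power curves as in [5], or servers with several sleep states. In the latter case one server has several critical windows, and it would be interesting to know what replaces $K$.

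## Appendix

### A. Proof of Lemma 1

Let $L=2^{k(j)}w$. Then $L\ge\Delta_j$, so $\beta_j/L\le P_j$. A running period of $\ell$ slots gives at most $\ell/L+2$ pieces, and
$$\beta_j(\ell/L+2)\le P_j\ell+2\beta_j .$$
Summing over periods proves (a).

If $j$ is long, then $L<2\Delta_j$, so $\beta_j+LP_j<3\beta_j$. This proves (b). ∎

### B. Proof of Theorem 2

Extend the horizon to a multiple of the longest block length. Put $Z=\sum_bG_b(Y)$.

*A cover of price $c$ gives a schedule of cost at most $Z+3c$.* By Lemma 1(b), each purchased bundle costs at most three times its item's price in energy and wear. Overlaps between bundles cannot increase the total.

Let $y_b\in\mathcal Y$ be the running long capacity in block $b$. Suppose the most expensive item bought so far in an active non-private group $v$ has price $2^i$. Its bundle has capacity $U_v(i)$, which is at least the total size bought in $v$. Different levels use disjoint servers. Hence $y_b$ is at least the total size bought in the active non-private groups.

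If no private item is bought at step $b$, then $y_b\ge A_b$ and $\hat G_b(y_b)=0$. Otherwise let $2^i$ be the highest price of a bought private item. Then $y_b\ge A_b-U_b(i)$, so $\hat G_b(y_b)\le2^i$. The short servers and service in block $b$ thus cost at most $G_b(Y)$ plus the price of the bought private items. Summing over $b$ proves the claim.

*We have $\mathrm{OPT}_{\rm cov}\le4(2\,\mathrm{OPT}-Z)$.* Fix an optimal schedule. For a non-private group $v$, let $S_v$ consist of the servers of its level that run at some time in $v$. Put $y_b^*=\sum_{v\supseteq b}u(S_v)\in\mathcal Y$.

By Lemma 1(a), $\sum_v\beta(S_v)$ is at most twice the energy and wear of the long servers. Restarting short server $j$ at every basic block boundary makes its cost $E_j+\beta_jn_j\le2(E_j+W_j)$. Replacing the running long capacity by $y_b^*$ cannot increase the service cost. Therefore
$$\sum_v\beta(S_v)+\sum_b\hat G_b(y_b^*)\le2\,\mathrm{OPT}-Z.\tag{3}$$

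For each positive term $z$ on the left of (3), choose $i$ with $2^{i-1}<z\le2^i$. Buy all items priced at most $2^i$ in the corresponding group, paying less than $4z$.

A non-private group $v$ then supplies size at least $u(S_v)$. A private group $b$ supplies at least $A_b-y_b^*$. If its term is zero, then $y_b^*\ge A_b$ and nothing is needed from it. All demands are covered, which proves the claim.

The expected cost of the online schedule is consequently at most
$$Z+12\rho(2\,\mathrm{OPT}-Z)\le24\rho\,\mathrm{OPT}.\qquad∎$$

### C. Proof of Proposition 3

Fix an optimal cover. Let $z_v^*$ be the highest price it pays for an item of group $v$, or zero if it buys none there.

While a demand is uncovered, some active group $v$ has budget below $z_v^*$. Otherwise DET would own every active item of the optimal cover. Budgets are therefore raised for total time at most $\sum_vz_v^*\le\mathrm{OPT}_{\rm cov}$.

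The final budgets sum to at most $m\cdot\mathrm{OPT}_{\rm cov}$. Prices within a group are distinct powers of two, so DET spends at most twice each budget. ∎

### D. Proof of Lemma 4

If $D>0$, feasibility implies that an open item exists. As long as the loop continues, some selected item saturates within finite time. There are finitely many items, so the loop terminates.

Let $\tau$ measure the total time spent in the loop over all steps. The selected items of one group satisfy $\sum q_e\le\sum_{r\ge0}2^{-r}=2$. Hence
$$\frac{d}{d\tau}\sum_ec_ex_e=\sum_{e\text{ selected}}q_e\Big(x_e+\frac1m\Big)\le\Gamma+2.\tag{4}$$
Integrating the update rule and using $x_e\le1$ gives
$$\int_{e\text{ selected}}q_e\,d\tau\le c_e\ln(m+1).$$

Whenever $e$ is open, its group has a selected item $e'$ with $c_{e'}\le c_e$ and $q_e\le2q_{e'}$. The items of that group priced at most $c_e$ have total price at most $2c_e$. It follows that
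$$\int_{e\text{ open}}q_e\,d\tau\le4c_e\ln(m+1).\tag{5}$$

Let $O$ be an optimal cover. During step $b$, its active items have total size at least $A_b$, and the saturated ones among them have total size at most $A_b-D$. Its open items thus have total size at least $D$. This implies
$$\sum_{e\in O,\ e\text{ open}}q_e\ge1 .$$
Summing (5) over $O$ bounds the total loop time by $4\ln(m+1)\,\mathrm{OPT}_{\rm cov}$. Now apply (4). ∎

### E. Proof of Lemma 5

**Part (a).** Write $c(\cdot)$ for total price. A token of mass $\mu\le2^{-h}$ belongs to $\mathcal T_h$ with probability $2^h\mu$, and a heavier token never does. Thus
$$\mathbb E\,c(\mathcal T_h)\le2^hF\qquad(h\ge0).\tag{6}$$
In particular, accepting $\mathcal T_0$ costs at most $F$ in expectation.

Fix $h\ge1$ and condition on $\mathcal T_h$. All cells with index $h$ are now fixed, while the coins deciding their tokens' membership in $\mathcal T_{h-1}$ remain independent and fair. By Hoeffding's inequality, a cell of $n\ge1$ tokens is deficient with probability at most
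$$\exp\Big(-\frac{(\varepsilon_hn+\lambda_h)^2}{2n}\Big)\le e^{-\varepsilon_h\lambda_h}\,e^{-\varepsilon_h^2n/2}.\tag{7}$$

Let $\mathcal T_h^\gamma$ be the set of tokens in $\mathcal T_h$ priced at least $\gamma$. Its live part changes only when one of its tokens appears or dies. The live part therefore takes at most $2|\mathcal T_h^\gamma|$ nonempty values.

For each such value, the cells obtained by varying $\pi$ are nested, so at most one has $n$ tokens. Over the entire input there are thus at most $2|\mathcal T_h^\gamma|$ distinct $n$-token cells with parameters $h,\gamma$.

Each deficient one causes acceptances of price at most $n\gamma$, and its recurrence causes no new ones. We also have
$$\sum_\gamma\gamma\,|\mathcal T_h^\gamma|=2c(\mathcal T_h),\qquad\sum_{n\ge1}ne^{-an}=\frac1{4\sinh^2(a/2)}\le\frac1{a^2}\quad(a>0).$$
By (7), the conditional expected price of acceptances due to index $h$ is at most
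$$16\,\varepsilon_h^{-4}e^{-\varepsilon_h\lambda_h}\,c(\mathcal T_h).$$

Put $\xi=2^{h/3}$. By (6), the unconditional expectation is at most $2^{16}\xi^7e^{-16\xi}F$. Since $\xi\ge1$, we have $\xi^{10}\le e^{16(\xi-1)}$. The expectation is therefore at most
$$(2/e)^{16}\xi^{-3}F\le2^{-h}F.$$
Summing over $h\ge1$ and adding the cost of $\mathcal T_0$ proves (a).

**Part (b).** Let $N$ be the number of accepted tokens in $Q$. We first show that, for $h\ge1$,
$$2|Q\cap\mathcal T_h\cap\mathcal T_{h-1}|\ge(1-\varepsilon_h)|Q\cap\mathcal T_h|-N-\lambda_h.\tag{8}$$

This is clear if $Q\cap\mathcal T_h$ is empty. Otherwise, start with $\gamma$ equal to the lowest price in that set. Double $\gamma$ until the cell $C$ with parameters $h,\gamma,\pi$ is not deficient. The process stops because the empty cell is not deficient.

Every token dropped along the way had the threshold price of a deficient cell containing it, and was accepted. Hence $|C|\ge|Q\cap\mathcal T_h|-N$. Since $C$ is not deficient, (8) follows.

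For $h\ge0$ define
$$M_h=2^{-h}|Q\cap\mathcal T_h|+\mu\big(\{\text{tokens of }Q\text{ with mass}>2^{-h}\}\big).$$
Then $M_h=\mu(Q)$ for large $h$, and $M_0=|Q\cap\mathcal T_0|\le N$.

The set $\mathcal T_{h-1}$ consists of the tokens promoted from $\mathcal T_h$ and the tokens of mass $2^{-(h-1)}$. So (8) gives
$$M_{h-1}\ge(1-\varepsilon_h)M_h-2^{-h}(N+\lambda_h).$$

Because $\sum_{h\ge1}2^{-h/3}<4$, we have $\prod_h(1-\varepsilon_h)\ge1/2$ and $\sum_h2^{-h}\lambda_h\le512$. Iterating the last inequality yields
$$N\ge M_0\ge\mu(Q)/2-N-512,$$
which proves (b). ∎

### F. Proof of Theorem 6

The bound for DET follows from Theorem 2 and Proposition 3.

For RAND we first check that every step is covered. If the loop ends with $D\le0$, the saturated items suffice. Otherwise
$$\sum_{e\text{ open}}x_e\min\{s_e,D\}\ge\Gamma D.$$
Each live token has mass at least half its item's value $x_e$. Integrating Lemma 5(b) over $\pi\in(0,D]$ gives
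$$\sum_{\text{accepted live tokens}}\min\{s,D\}\ \ge\ \frac14\sum_{\text{live tokens}}\mu\min\{s,D\}-256D\ \ge\ \Big(\frac\Gamma8-256\Big)D=D.$$
Live tokens represent distinct open items, so the residual demand is covered.

The successive tokens of item $e$ have masses that are distinct powers of two, each at most the final value of $x_e$. Thus $F\le2\sum_ec_ex_e$. The saturated items cost at most $\sum_ec_ex_e$. By Lemmas 4 and 5(a), RAND pays in expectation at most
$$5\sum_ec_ex_e\le41160\,\ln(m+1)\,\mathrm{OPT}_{\rm cov}.$$

Apply Theorem 2 with $m=K+1$, noting that $24\cdot41160<10^6$. By Appendix B, every cover gives a schedule of finite cost, so hard demands are always met. ∎

### G. Proof of Theorem 7

**The fleet.** Choose integers $B\ge2$ and $H\ge0$ with
$$K\ge1+H\lceil\log_2B\rceil.\tag{9}$$
Take every $\lceil\log_2B\rceil$-th occupied positive level, beginning with the lowest. This gives block lengths $L_0,\dots,L_H$ with $L_i\ge BL_{i-1}$.

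For $0\le i\le H$, create one unit-capacity server with restart cost $2^i$. Choose its power so that its window is an element of $\mathcal D$ in the $i$-th chosen level.

Regard each block of length $L_H$ as the root of a tree. The children of a node of height $i$ are its first $B$ sub-blocks of length $L_{i-1}$. A *request* at a leaf is a hard demand of $1$ in the leaf's first slot. All other demands are zero. Since $L_0\ge w$, an algorithm serving a request sees no later leaf.

**Passing to permits.** A *permit* for a node of height $i$ costs $2^i$ and covers the leaves below it. Let $R^*$ be the minimum cost of permits covering all requests. By Lemma 1(b), $\mathrm{OPT}\le3R^*$.

A provisioning algorithm defines an online permit algorithm as follows. At an uncovered request, take the running server of least index $i$ and buy the permit for the leaf's ancestor of height $i$. By Lemma 1(a), the permit cost $R$ is at most twice the provisioning cost.

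Suppose that an input ensures $\mathbb ER\ge\rho\,\mathbb ER^*$ within each root and has a request in each root. Using arbitrarily many roots then gives a provisioning lower bound of $\rho/6$, whatever the additive constant. It remains to construct the input within one root.

**Deterministic algorithms.** Take $B=4$ and $H=\lfloor(K-1)/2\rfloor$. Request each leaf if and only if the permits already bought do not cover it.

Let $r_i$ count the nodes of height $i$ that contain a request, and put $R_i=2^ir_i$. Then $R^*\le R_i$. Let $N_i$ count the purchased permits of height at least $i$. Every request causes a purchase, so $N_0\ge r_0$.

Consider a node of height $i\ge1$ that contains a request, but during which no permit of height at least $i$ is bought. Neither this node nor any ancestor has a permit at any time during the node. The first leaf of each of its four children is therefore requested. There are at least $r_i-N_i$ such nodes, so $r_{i-1}\ge4(r_i-N_i)$. Equivalently,
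$$2^iN_i\ge R_i-R_{i-1}/2.$$
Summing gives
$$2R\ \ge\ \sum_{i=0}^H2^iN_i\ \ge\ \frac12\sum_{i=0}^HR_i\ \ge\ \frac{H+1}2R^*.$$
The provisioning ratio is at least $(H+1)/24\ge K/48$.

**Randomized algorithms.** The claim is trivial for $K<16$. Otherwise take $B=\lfloor\log_4K\rfloor$ and $H=2^B$. Then (9) holds, since $1+2^B(2^B-1)\le4^B\le K$.

Mark the root. Each marked internal node independently draws $\nu\in\{1,\dots,B\}$ with $\Pr[\nu\ge n]=2^{1-n}$, and marks its first $\nu$ children. Request the marked leaves. Since $\mathbb E\nu=2(1-2^{-B})$, the expected number of requests is
$$2^H(1-2^{-B})^{2^B}\ge2^H/4.$$

Fix the algorithm's coins. Condition on a given leaf being requested and on all earlier requests. For each ancestor, this reveals only that its draw is at least the index of the child containing the leaf. The expected number of its later marked children is thus at most $1$.

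A marked node of height $j$ contains at most $2^j$ requests in expectation. A permit of height $i$ bought at the given leaf therefore covers, from that request on, at most
$$1+\sum_{j=0}^{i-1}2^j=2^i$$
requests in expectation. This equals its price. Since every request must be covered, summing over all possible purchases gives $\mathbb ER\ge2^H/4$.

Let $2^io_i$ be the expected optimal permit cost within a marked subtree of height $i$. Then $o_0=1$. Jensen's inequality, applied conditionally on $\nu$, gives
$$o_i\le\mathbb E\min\{1,\ \nu\,o_{i-1}/2\}\le o_{i-1}.$$
If $o_{i-1}\ge4/B$, the truncation at $1$ removes at least $1$ on the event $\nu=B$. In that case $o_i\le o_{i-1}-2^{1-B}$. This cannot happen $H=2^B$ times, so $o_H<4/B$.

Hence $\mathbb ER\ge(B/16)\,\mathbb ER^*$. Use independent inputs in different roots and average over the algorithm's coins. The provisioning ratio is at least $B/96$. ∎

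### H. Proof of Proposition 8

**Part (a).** If $w=1$, the algorithm's energy and service cost together are at most $\mathrm{OPT}$. Its wear is at most $\Delta$ times its energy, so the ratio is at most $1+1/\alpha$.

Now let $w\ge2$. Extend an optimal schedule $X^*$ by empty sets to all integer times. All but finitely many $X^n$ are empty. We may charge SPLICE for its schedule on all integer times, since deleting the slots outside $1,\dots,T$ does not increase its cost.

Let $C_X(s,t)$ be the cost of a schedule $X$ in slots $s+1,\dots,t$. For $s\le t$ in $I_n\cup I_{n+1}$, replace $X^n$ by $X$ in those slots. The two junctions add wear at most $\beta(X_s)$ and $\beta(X^n_t)$. Optimality of $X^n$ gives
$$C_{X^n}(s,t)\le C_X(s,t)+\beta(X_s)+\beta(X_t^n).\tag{10}$$

Let $r_n\in I_n$ minimize $\phi_n(t)+\beta(X_t^*)$, and let $\psi_n$ be the minimum. Then $\phi_n(p_n)\le\phi_n(r_n)\le\psi_n$. The cost of SPLICE is at most
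$$\sum_nC_{X^n}(p_n,p_{n+1})+\sum_n\psi_n .$$

Moving cut $n$ from $p_n$ to $r_n$ exchanges $X^{n-1}$ and $X^n$ on the slots between them. By (10), applied in either direction, this changes the first sum by at most $\phi_n(p_n)+\phi_n(r_n)\le2\psi_n$. Applying (10) with $X=X^*$ gives
$$\sum_nC_{X^n}(r_n,r_{n+1})\le\mathrm{OPT}+\sum_n\psi_n .$$
Thus SPLICE costs at most $\mathrm{OPT}+4\sum_n\psi_n$.

A minimum is at most an average, and $\beta(S)\le\Delta P(S)$ for every $S$. Hence
$$\psi_n\le\frac\Delta\ell\sum_{t\in I_n}\big[P(X_t^{n-1})+P(X_t^n)+P(X_t^*)\big].$$
The energy of $X^n$ is at most the cost of $X^*$ on $I_n\cup I_{n+1}$. So $\sum_n\psi_n\le3(\Delta/\ell)\,\mathrm{OPT}$. Since $\ell\ge w/3$, part (a) follows.

**Part (b).** Take two servers of power $1$. Server 1 has capacity $1$ and restart cost $\Delta/2$. Server 2 has capacity $2$ and restart cost $\Delta$.

The input consists of independent phases. A phase has $\lceil\Delta\rceil$ slots of demand $0$, then $w$ slots of demand $1$, and then one slot of demand $0$ or $2$, each with probability $1/2$.

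An offline schedule can pay $w+\Delta/2$ in the first case and $w+1+\Delta$ in the second. The mean is $w+1/2+3\Delta/4$.

Any server running in a positive-demand slot was either started during the phase or ran through all its initial empty slots. It thus incurs at least its restart cost within the phase, in addition to its energy in the positive-demand slots.

In the first slot of demand $1$, the algorithm cannot see the phase's last slot. If it runs server 2 then, it pays at least $\Delta/2$ more than the offline schedule when the last demand is $0$. Otherwise it runs server 1, and pays at least $\Delta/2$ more when the last demand is $2$. Its expected excess is at least $\Delta/4$ per phase.

Letting the number of phases grow, its ratio is at least
$$1+\frac{\Delta}{4w+2+3\Delta}\ge1+\frac1{6\alpha+3}.\qquad∎$$

### I. Proof of Theorem 9

*Upper bounds.* If $\alpha\ge1$, both $\Lambda$ and $\ln(1+\Lambda)$ are $\Theta(1/\alpha)$, and Proposition 8(a) applies. If $\alpha<1$, then $\Lambda\ge\ln2$, and (2) gives $K=O(\Lambda)$. Theorem 6 then gives both bounds.

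*Lower bounds.* Let $\Lambda_0$ be a sufficiently large absolute constant. If $\Lambda\le\Lambda_0$, then
$$\ln(1+\Lambda)\le\Lambda\le\min\{\Lambda_0,1/\alpha\}=O\Big(\frac1{6\alpha+3}\Big),$$
so Proposition 8(b) suffices.

Otherwise put $K=\min\{d,\lfloor\log_2(1/\alpha)\rfloor\}\ge\Lambda-2$. Apply Theorem 7 to $\mathcal D=\{2w,4w,\dots,2^Kw\}$. The resulting fleets have at most $d$ types and windows at most $\Delta$. For large enough $\Lambda_0$, their lower bounds are $1+\Omega(\Lambda)$ and $1+\Omega(\ln(1+\Lambda))$. ∎
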